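# A short proof of the $\mathcal O(\epsilon^{-3})$ bound for single-loop stochastic smoothing on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng, Peng and Wu showed that a parameter-free, single-loop stochastic smoothing method finds an $\epsilon$-stationary point of a nonsmooth composite problem on a compact submanifold in $\mathcal O(\epsilon^{-3})$ iterations. We prove this theorem by summing one Lyapunov inequality. Apart from the sampling noise, every loss in an iteration is bounded by a multiple of the increase in the inverse stepsize, while the accumulated gain is cubic in the inverse stepsize. The proof needs no case distinction, no Jensen inequality and no implicit bounds. It gives smaller constants and restores a Lipschitz factor missing from the original statement. A Lyapunov function of the same form treats the companion method for indicator functions, with a corrected momentum constant and without a logarithmic factor.

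## 1. Introduction

We study the stochastic composite problem
$$
\min_{x\in\mathcal M}\ F(x):=f(x)+h(c(x)),\qquad f(x):=\mathbb E_\xi[\tilde f(x,\xi)], \tag{1.1}
$$
where $\mathcal M\subset\mathbb R^n$ is a compact submanifold, $c:\mathbb R^n\to\mathbb R^m$ is smooth, and $h$ is convex and possibly nonsmooth.

For $h=0$ in Euclidean space, the optimal sample complexity under mean-square smoothness is of order $\epsilon^{-3}$ [1]. The recursive momentum method STORM [6] attains it up to logarithms, and Han and Gao [9] carried that method to manifolds. STORM+ [12] removes both the logarithms and the parameter tuning when the objective is bounded. Other adaptive stepsizes are analyzed in [11, 14]. Jiang et al. [10] give a short potential-function proof for a stepsize tuned to the horizon and the smoothness constant.

For nonsmooth problems on compact submanifolds, subgradient [13], smoothing [17] and augmented Lagrangian [7] methods have complexities $\mathcal O(\epsilon^{-4})$, $\mathcal O(\epsilon^{-5})$ and $\tilde{\mathcal O}(\epsilon^{-3.5})$ in their respective settings. Deng, Peng and Wu [8, Theorem 3.1] reached $\mathcal O(\epsilon^{-3})$, with a proof modeled on [12, Section 5.2]. That proof bounds the cumulative estimation error and the cumulative squared gradient norm separately, distinguishes which of them dominates, and solves an implicit inequality in each case. Xu, Jiang, Liu and So [18] recently obtained the same rate for a related descent ascent method. Their analysis also works with cumulative quantities and the summation lemma of [12].

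### 1.1. Contributions

- We give a short proof of [8, Theorem 3.1] for the same algorithm and parameters, with all four coefficients reduced (Theorem 3.1). Write $w_k$ for the inverse stepsize. Curvature, estimator drift and the change of stepsize each cost a constant times $w_k-w_{k-1}$, hence $\mathcal O(w_K)$ in total. A negative term in the descent inequality, discarded in [8, 12], sums to $-K^{-2/3}w_K^3$. The balance is $\mathcal O(K^{1/3})$ on every sample path, so $w_K$ never has to be estimated. Table 1 compares the proofs.
- As a by-product, we obtain the complexity $\mathcal O(\epsilon^{-\max\{\theta+2,2\theta\}})$ when $h$ is an indicator function (Theorem 3.3). The main proof does not depend on this part.

**Table 1.** Ingredients of the two proofs. Lemma numbers refer to [8].

| Ingredient | [8], following [12] | This paper |
|---|---|---|
| One-step descent and error recursion | used | used |
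| Summation lemma (Lemma 4.1) | with two exponents | the single line (4.3) |
| Cumulative error bound (Lemma 4.5) | used | not needed |
| Case distinction | two cases | none |
| Jensen's inequality | for two fractional powers | not needed |
| Solving $x\le cx^\alpha+dx^\beta+e$ (Lemma 4.2) | twice | maximum of a cubic |

The simplification lies in how known ingredients are combined. The error recursion, and the idea of adding a weighted error to the objective, come from [6]. The negative descent term is also retained in [10, 14]. Dividing by the stepsize and using the bounded range of the objective follows [12], and (4.3) is a one-step form of [12, Lemma 3]. The dual description of smoothing is Nesterov's [16], and it is used as here in [18]. Beyond the standard facts in Section 2, everything we need is proved below.

### 1.2. Notations

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, $\mathcal P_S$ for the projection onto $S$, $\nabla c$ for the Jacobian of $c$, and $h^*$ for the convex conjugate of $h$. The diameter of $\mathcal M$ in $\mathbb R^n$ is $D$, and $F_*:=\min_{\mathcal M}F$.

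## 2. Preliminary

### 2.1. Riemannian optimization

The manifold carries the induced metric, so $\operatorname{grad}f(x)=\mathcal P_{T_x\mathcal M}\nabla f(x)$. Fix a retraction $\mathcal R$. By compactness [4, Appendix B], there are $\alpha,\beta>0$ such that, for all $x\in\mathcal M$ and $\eta\in T_x\mathcal M$,
$$
\|\mathcal R_x(\eta)-x\|\le\alpha\|\eta\|,\qquad \|\mathcal R_x(\eta)-x-\eta\|\le\beta\|\eta\|^2. \tag{2.1}
$$
For $y=\mathcal R_x(\eta)$, a vector transport supplies a linear map $\mathcal T_x^y:T_x\mathcal M\to T_y\mathcal M$.

### 2.2. Moreau envelope and retraction smoothness

Let $h$ be proper, closed and convex, and let $\mu>0$. The Moreau envelope is $h_\mu(y):=\min_u\{h(u)+\|u-y\|^2/(2\mu)\}$, and the minimizer is $\operatorname{prox}_{\mu h}(y)$. We use the following textbook facts ([2, Chapters 12–14], [3, Chapters 4 and 6]). The gradient of $h_\mu$ is $\mu^{-1}$-Lipschitz, and
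$$
\nabla h_\mu(y)=\mu^{-1}\big(y-\operatorname{prox}_{\mu h}(y)\big)\in\partial h(\operatorname{prox}_{\mu h}(y)), \tag{2.2}
$$
$$
h_\mu(y)=\sup_{z\in\operatorname{dom}h^*}\big\{\langle z,y\rangle-h^*(z)-\tfrac\mu2\|z\|^2\big\}. \tag{2.3}
$$
Formula (2.3) also holds for $\mu=0$, with $h_0:=h$. If $h$ is $\ell_h$-Lipschitz, its subgradients and all points of $\operatorname{dom}h^*$ have norm at most $\ell_h$. In that case (2.3) gives
$$
h_\mu\le h_{\mu'}\le h_\mu+\tfrac12(\mu-\mu')\ell_h^2\qquad(0\le\mu'\le\mu). \tag{2.4}
$$

We call $\varphi$ *retr-smooth with constant $L\ge0$* if, for all $x\in\mathcal M$ and $\eta\in T_x\mathcal M$,
$$
\varphi(\mathcal R_x(\eta))\le\varphi(x)+\langle\operatorname{grad}\varphi(x),\eta\rangle+\tfrac L2\|\eta\|^2 .
$$

### 2.3. Stationary point and smoothing problem

As in [8], a random point $x\in\mathcal M$ is *$\epsilon$-stationary* if there are $y$ and $z\in\partial h(y)$ with
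$$
\mathbb E\|\mathcal P_{T_x\mathcal M}(\nabla f(x)+\nabla c(x)^\top z)\|\le\epsilon,\qquad\|c(x)-y\|\le\epsilon .
$$
The smoothed objective is $F_\mu:=f+h_\mu\circ c$. By (2.2), the pair $y=\operatorname{prox}_{\mu h}(c(x))$, $z=\nabla h_\mu(c(x))$ is admissible. Its two residual vectors are $\operatorname{grad}F_\mu(x)$ and $\mu z$.

## 3. Smoothing algorithmic framework

**Assumption 1.**

- **A.** $\mathcal M$ is a compact embedded submanifold of $\mathbb R^n$.
- **B.** On $\mathcal M$, the maps $f$ and $c$ are Lipschitz with constants $L_f$ and $L_c$, which also bound $\|\nabla f\|$ and $\|\nabla c\|$. The function $f$ is retr-smooth with constant $L$. For $x,y\in\mathcal M$,
$$\|c(y)-c(x)-\nabla c(x)(y-x)\|\le\tfrac12L_{\nabla c}\|y-x\|^2.$$
- **C.** $\operatorname{grad}\tilde f(x,\xi)$ has mean $\operatorname{grad}f(x)$ and variance at most $\sigma^2$.
- **D.** There is $\tilde L>0$ such that, whenever $y=\mathcal R_x(\eta)$, we have $\|\mathcal T_x^y\|\le1$ and
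$$\mathbb E\|\operatorname{grad}\tilde f(y,\xi)-\mathcal T_x^y\operatorname{grad}\tilde f(x,\xi)\|^2\le\tilde L^2\|\eta\|^2.$$

**Remark 1.** These are the hypotheses of [8], stated as its proofs use them. Average smoothness is displayed there with a first moment, but [8, Lemma 4.4] uses the second moment above and an isometric transport. We need only a nonexpansive transport. The Taylor bound in B holds when $\nabla c$ is $L_{\nabla c}$-Lipschitz on the convex hull of $\mathcal M$, which is the setting of [8, Proposition 2.8].

Put $M:=\ell_h$ if $h$ is $\ell_h$-Lipschitz, and $M:=\max_{x\in\mathcal M}\operatorname{dist}(c(x),\mathcal C)$ if $h$ is the indicator of a set $\mathcal C$. In both cases (2.2) gives $\|\nabla h_\mu(c(x))\|\le M/\mu$ for $x\in\mathcal M$ and $0<\mu\le1$. Define
$$
\mathcal G:=L+\alpha^2(L_c^2+ML_{\nabla c})+2\beta L_cM .
$$
In the two cases this is, respectively, the constant $\mathcal G_1$ or $\mathcal G_2$ of [8, Lemma 4.3].

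### 3.1. The algorithm for Lipschitz continuous function

**Assumption 2.** $h$ is convex and has Lipschitz constant $\ell_h$.

**Algorithm 1** (Deng, Peng and Wu [8]). Take $x_1\in\mathcal M$ and independent samples $\xi_1,\xi_2,\dots$ of $\xi$. Set $\delta_1=\operatorname{grad}\tilde f(x_1,\xi_1)$, which corresponds to $a_1=1$. For $k=1,2,\dots$, compute
$$
\begin{aligned}
G_k&=\delta_k+\mathcal P_{T_{x_k}\mathcal M}\big(\nabla c(x_k)^\top\nabla h_{\mu_k}(c(x_k))\big),\\
\tau_k&=\Big(a_{k+1}^{-1}\textstyle\sum_{i=1}^k\|G_i\|^2\Big)^{-1/3},\\
x_{k+1}&=\mathcal R_{x_k}(-\tau_kG_k),\\
\delta_{k+1}&=\operatorname{grad}\tilde f(x_{k+1},\xi_{k+1})+(1-a_{k+1})\,\mathcal T_{x_k}^{x_{k+1}}\big(\delta_k-\operatorname{grad}\tilde f(x_k,\xi_{k+1})\big).
\end{aligned}
$$
If $G_1=\dots=G_k=0$, we read $\tau_kG_k=0$ and $1/\tau_k=0$.

The main result is the following. Its proof is in Section 4.2.

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, and run Algorithm 1 with $\mu_k=k^{-1/3}$ and $a_{k+1}=k^{-2/3}$. Put*
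$$
\Delta:=\max_{\mathcal M}F-F_*+\tfrac12\ell_h^2,\qquad\Lambda:=\big(\tfrac43\Delta+\mathcal G^2+12\tilde L^2\big)^{1/2}.
$$
*Then, for every $K\ge1$,*
$$
\sum_{k=1}^K\mathbb E\|\operatorname{grad}F_{\mu_k}(x_k)\|^2\le(18\sigma^2+\Lambda^3)K^{1/3}. \tag{3.1}
$$

To compare with [8], note that $\Delta\le B:=(L_f+\ell_hL_c)D+\frac52\ell_h^2$. Since $(u+v+w)^{3/2}\le\sqrt3\,(u^{3/2}+v^{3/2}+w^{3/2})$ for $u,v,w\ge0$,
$$
\begin{aligned}
18\sigma^2+\Lambda^3&\le72\tilde L^3+18\sigma^2+\tfrac83\Delta^{3/2}+\sqrt3\,\mathcal G^3\\
&\le864\sqrt3\,\tilde L^3+96\sigma^2+64B^{3/2}+9^4\mathcal G^3 .
\end{aligned}\tag{3.2}
$$
The last line is the constant of [8, Theorem 3.1], with the necessary correction to $B$ explained in Remark 2.

**Corollary 3.2.** *In the setting of Theorem 3.1, draw $i$ uniformly from $\{\lceil K/2\rceil,\dots,K\}$, independently of the samples. Then $x_i$ is $\epsilon$-stationary for some $K=\mathcal O(\epsilon^{-3})$.*

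*Proof.* Choose $y,z$ as in Section 2.3 with $\mu=\mu_i$. There are at least $K/2$ indices, so (3.1) and the Cauchy–Schwarz inequality give
$$\mathbb E\|\operatorname{grad}F_{\mu_i}(x_i)\|\le(36\sigma^2+2\Lambda^3)^{1/2}K^{-1/3}.$$
Moreover, $\|c(x_i)-y\|\le\mu_i\ell_h\le\ell_h(2/K)^{1/3}$. ∎

**Remark 2.** In [8], $B$ is printed as $B_0=(L_f+L_c)D+\frac52\ell_h^2$, without the factor $\ell_h$ on $L_c$. Since $\Delta\le\max\{1,\ell_h\}B_0$, the first line of (3.2) gives the printed bound verbatim when $\ell_h\le8$.

In general the factor cannot be omitted. Take $\tilde f=0$, $h(y)=432y$, and let $c$ be the first coordinate. Let $\mathcal M$ be the circle of radius $R=27K^{4/9}$ about the origin, with the exponential map, and start at $x_1=(0,R)$. While the iterates stay within arc length $R$ of $x_1$, we have $216\le\|G_k\|\le432$, so step $k$ has length at most $12k^{-5/9}$. The first $K$ of these bounds sum to at most $R$. Hence the left side of (3.1) is at least $216^2K=46656K$. Here $L_f=0$, $L_c=1$, $D=2R$ and $\mathcal G=1+432/R$, so the printed bound is $(64\cdot54^{3/2}+o(1))K$. This is below $26000K$ for large $K$.

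### 3.2. The algorithm for indicator function

**Assumption 3.** $h$ is the indicator of a nonempty closed convex set $\mathcal C$. With $d(x):=\operatorname{dist}(c(x),\mathcal C)$ and $q:=d^2/2$, there are $\zeta>0$ and $\theta\ge1$ such that $\|\operatorname{grad}q\|\ge\zeta d^\theta$ on $\mathcal M$.

**Algorithm 2** ([8], using the truncation of [15]). Run Algorithm 1 with prescribed stepsizes $\tau_k$. As soon as each $\delta_k$ is computed, project it onto the ball of radius $L_f$ about the origin of $T_{x_k}\mathcal M$.

**Theorem 3.3.** *Let Assumptions 1 and 3 hold. Put $\omega=\min\{\frac\theta{\theta+2},\frac12\}$ and $\nu=2\omega/\theta$. Run Algorithm 2 with*
$$
\mu_k=k^{-\omega},\qquad\tau_k=c_\tau(k+1)^{-\omega},\qquad a_k=c_ak^{-2\omega},
$$
*where $0<c_\tau\le1/\mathcal G$ and $c_a\ge\frac12+12\tilde L^2c_\tau^2$. Then there is a deterministic constant $C$ such that, for all $K\ge1$,*
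$$
d(x_K)^2\le CK^{-\nu},\qquad\sum_{k=1}^K\mathbb E\|\operatorname{grad}F_{\mu_k}(x_k)\|^2\le CK^{1-\nu}. \tag{3.3}
$$

The proof is in Section 4.3. Selecting an iterate as in Corollary 3.2 gives an $\epsilon$-stationary point after $\mathcal O(\epsilon^{-2/\nu})=\mathcal O(\epsilon^{-\max\{\theta+2,2\theta\}})$ iterations. This is the complexity in [8, Corollary 3.5] without its logarithm.

**Remark 3.** The value of $c_a$ printed in [8, Theorem 3.4] is our threshold multiplied by $1/(16\tilde L^2)$. That factor is dropped from the $c_a$ term when the coefficient $c_1$ is estimated in the proof there, and restoring it gives exactly our threshold. We make no claim for smaller $c_a$, and we do not track the explicit constants of that theorem.

## 4. Proof of main result

### 4.1. Common lemmas

Both lemmas are standard. They hold for either algorithm under its assumptions.

**Lemma 4.1.** *For $0<\mu\le1$, both $h_\mu\circ c$ and $F_\mu$ are retr-smooth with constant $\mathcal G/\mu$.*

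*Proof.* Let $u=c(\mathcal R_x(\eta))-c(x)$ and $z=\nabla h_\mu(c(x))$, so that $\|z\|\le M/\mu$. By (2.1) and Assumption 1.B,
$$
\|u\|\le\alpha L_c\|\eta\|,\qquad\|u-\nabla c(x)\eta\|\le\big(\tfrac12\alpha^2L_{\nabla c}+\beta L_c\big)\|\eta\|^2 .
$$
Insert these bounds in $h_\mu(c(x)+u)\le h_\mu(c(x))+\langle z,u\rangle+\|u\|^2/(2\mu)$. This gives the constant $(\mathcal G-L)/\mu$ for $h_\mu\circ c$, and $f$ adds $L\le L/\mu$. ∎

From now on, write
$$
g_k=\operatorname{grad}F_{\mu_k}(x_k),\qquad e_k=G_k-g_k=\delta_k-\operatorname{grad}f(x_k),
$$
$$
\eta_k=-\tau_kG_k,\qquad w_k=1/\tau_k,\qquad r_k=\|\eta_k\|/\mu_k .
$$
Let $\mathbb E_k$ denote expectation conditional on $\xi_1,\dots,\xi_k$. These samples determine all the quantities just listed, as well as $x_{k+1}$.

**Lemma 4.2.** *If $\mu_k,a_{k+1}\in(0,1]$, then*
$$
\|g_k\|^2+\tfrac12\|G_k\|^2\le\|e_k\|^2+2w_k\big[F_{\mu_k}(x_k)-F_{\mu_k}(x_{k+1})\big]+\tfrac12\mathcal G^2r_k^2, \tag{4.1}
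$$
$$
\mathbb E_k\|e_{k+1}\|^2\le(1-a_{k+1})^2\|e_k\|^2+2\sigma^2a_{k+1}^2+2\tilde L^2\|\eta_k\|^2. \tag{4.2}
$$

*Proof.* Lemma 4.1 and $w_k\eta_k=-G_k$ give
$$
2w_k\big[F_{\mu_k}(x_{k+1})-F_{\mu_k}(x_k)\big]\le-2\langle g_k,G_k\rangle+\mathcal Gr_k\|G_k\| .
$$
The first term on the right equals $\|e_k\|^2-\|g_k\|^2-\|G_k\|^2$. The second is at most $\frac12\|G_k\|^2+\frac12\mathcal G^2r_k^2$. This proves (4.1).

Next put $a=a_{k+1}$, $\mathcal T=\mathcal T_{x_k}^{x_{k+1}}$ and $N(x)=\operatorname{grad}\tilde f(x,\xi_{k+1})-\operatorname{grad}f(x)$. Before any truncation,
$$
e_{k+1}=(1-a)\mathcal Te_k+aN(x_{k+1})+(1-a)\big(N(x_{k+1})-\mathcal TN(x_k)\big).
$$
The last two terms have conditional mean zero. By Assumptions 1.C and 1.D, and because centering does not increase a second moment, their conditional second moments are at most $a^2\sigma^2$ and $\tilde L^2\|\eta_k\|^2$. Now (4.2) follows from $\|\mathcal T\|\le1$ and $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$. Truncation projects onto a ball containing $\operatorname{grad}f(x_{k+1})$, so it cannot increase the error. ∎

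The last display also shows, by induction, that every $e_k$ is square integrable. Each $g_k$ is bounded, so $G_k$ is square integrable too, and all expectations below are finite.

### 4.2. Proof of Section 3.1

*Proof of Theorem 3.1.* Set $w_0=0$. The stepsize rule reads $w_k^3=k^{2/3}\sum_{i\le k}\|G_i\|^2$. Thus $w_k$ is nondecreasing, and
$$
w_k^2r_k^2=k^{2/3}\|G_k\|^2\le w_k^3-w_{k-1}^3\le3w_k^2(w_k-w_{k-1}). \tag{4.3}
$$
Hence $r_k^2\le3(w_k-w_{k-1})$. This also holds if $w_k=0$, since then $r_k=0$.

Define
$$
\Psi_k=F_{\mu_k}(x_k)+\tfrac12\mu_k\ell_h^2-F_*,\qquad p_k=3k^{2/3}-2,\qquad\Phi_k=2w_{k-1}\Psi_k+p_k\|e_k\|^2 .
$$
By (2.4), we have $0\le\Psi_k\le\Delta$ and $F_{\mu_k}(x_k)-F_{\mu_k}(x_{k+1})\le\Psi_k-\Psi_{k+1}$. So (4.1) gives
$$
2w_k\Psi_{k+1}+\|g_k\|^2+\tfrac12\|G_k\|^2\le2w_{k-1}\Psi_k+\|e_k\|^2+2\Delta(w_k-w_{k-1})+\tfrac12\mathcal G^2r_k^2 .
$$
Since $(k+1)^{2/3}\le k^{2/3}+\frac23$, we have $p_{k+1}\le3/a_{k+1}$. Multiply (4.2) by $3/a_{k+1}$, and use $(1-a_{k+1})^2\le1-a_{k+1}$ and $a_{k+1}=\mu_k^2$:
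$$
p_{k+1}\mathbb E_k\|e_{k+1}\|^2\le(p_k-1)\|e_k\|^2+6\sigma^2k^{-2/3}+6\tilde L^2r_k^2 .
$$
Add the last two displays and bound $r_k^2$ by $3(w_k-w_{k-1})$. As $2\Delta+\frac32\mathcal G^2+18\tilde L^2=\frac32\Lambda^2$, we obtain
$$
\mathbb E_k\Phi_{k+1}+\|g_k\|^2\le\Phi_k+6\sigma^2k^{-2/3}+\tfrac32\Lambda^2(w_k-w_{k-1})-\tfrac12\|G_k\|^2. \tag{4.4}
$$

Take expectations and sum over $k\le K$. We have $\Phi_{K+1}\ge0$, $\mathbb E\Phi_1\le\sigma^2$ and $\sum_{k\le K}k^{-2/3}\le3K^{1/3}-2$. With $s=K^{-1/3}w_K$, the stepsize rule gives $\sum_{k\le K}\|G_k\|^2=K^{1/3}s^3$. Therefore
$$
\sum_{k=1}^K\mathbb E\|g_k\|^2\le K^{1/3}\Big(18\sigma^2+\tfrac12\,\mathbb E\big[3\Lambda^2s-s^3\big]\Big).
$$
Finally, $3\Lambda^2s-s^3=2\Lambda^3-(s-\Lambda)^2(s+2\Lambda)\le2\Lambda^3$ for every $s\ge0$. This proves (3.1). ∎

### 4.3. Proof of Section 3.2

*Proof of Theorem 3.3.* The exponents satisfy $\nu\le2\omega\le1$ and $\omega+\nu\le1$. All implied constants below are deterministic and independent of $k$.

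We first bound $d_k:=d(x_k)$, using the feasibility recursion of [8, 15] and a rescaling in the style of Chung [5]. By Lemma 4.1, $q=h_1\circ c$ is retr-smooth with constant $\mathcal G$. The step is $\eta_k=-\rho v$, where $\rho=\tau_k/\mu_k\in[c_\tau/2,c_\tau]$ and $v=\operatorname{grad}q(x_k)+\mu_k\delta_k$. Since $\rho\mathcal G\le1$,
$$
\begin{aligned}
d_{k+1}^2-d_k^2&\le\rho\big(\|v\|^2-2\langle\operatorname{grad}q(x_k),v\rangle\big)
=\rho\big(\mu_k^2\|\delta_k\|^2-\|\operatorname{grad}q(x_k)\|^2\big)\\
&\le c_\tau L_f^2k^{-2\omega}-2b\,d_k^{2\theta},
\end{aligned}
$$
where $b=\min\{c_\tau\zeta^2/4,1/2\}$.

Put $u_k=k^\nu d_k^2$, $\gamma_k=k^{\nu-2\omega}\le1$ and $b'=2b+c_\tau L_f^2$. For all large $k$ we have $1/k\le b\gamma_k$. For these $k$, the inequality $u^\theta\ge u-1$ gives
$$
u_{k+1}\le\big(1+\tfrac1k\big)\big[(1-2b\gamma_k)u_k+b'\gamma_k\big]\le(1-b\gamma_k)u_k+2b'\gamma_k\le\max\{u_k,2b'/b\}.
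$$
The finitely many earlier terms satisfy $u_k\le k^\nu M^2$. Hence $d_k^2=\mathcal O(k^{-\nu})$.

For the gradient bound, keep $\Phi_k=2w_{k-1}\Psi_k+p_k\|e_k\|^2$, now with
$$
\Psi_k=F_{\mu_k}(x_k)-\min_{\mathcal M}f,\qquad p_k=\frac{k^{2\omega}}{20t},\qquad t=\tilde L^2c_\tau^2 .
$$
Since $F_\mu=f+d^2/(2\mu)$, we have $0\le\Psi_k=\mathcal O(1+k^{\omega-\nu})$, and
$$
(w_k-w_{k-1})\Psi_k+w_k(F_{\mu_{k+1}}-F_{\mu_k})(x_{k+1})=\mathcal O(k^{\omega-1}+k^{2\omega-1-\nu})=\mathcal O(k^{-\nu}).
$$
Fix $k_0\ge2$ with $a_{k_0}\le1$, and let $k\ge k_0$. As $\mathcal Gr_k\le\|G_k\|$, inequality (4.1) yields
$$
2w_k\Psi_{k+1}+\|g_k\|^2\le2w_{k-1}\Psi_k+\|e_k\|^2+\mathcal O(k^{-\nu}).
$$
Next multiply (4.2) by $p_{k+1}$. The terms containing $a_{k+1}^2$ become $\mathcal O(k^{-2\omega})$, because $\|e_k\|\le2L_f$. Using $(k+1)^{2\omega}-2c_a\le k^{2\omega}-24t$ and $\|G_k\|^2\le2\|g_k\|^2+2\|e_k\|^2$, we get
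$$
p_{k+1}\mathbb E_k\|e_{k+1}\|^2\le(p_k-1)\|e_k\|^2+\tfrac15\|g_k\|^2+\mathcal O(k^{-\nu}).
$$
Adding the last two displays gives $\mathbb E_k\Phi_{k+1}+\frac45\|g_k\|^2\le\Phi_k+\mathcal O(k^{-\nu})$. Take expectations and sum from $k_0$ to $K$. Since $\nu<1$, $\Phi_{K+1}\ge0$, and $\Phi_{k_0},g_1,\dots,g_{k_0}$ are bounded, (3.3) follows. ∎

## 5. Conclusion

The $\mathcal O(\epsilon^{-3})$ theorem of Deng, Peng and Wu follows from the single inequality (4.4). Its stepsize-dependent losses are linear in the inverse stepsize and its gain is cubic, so the adaptivity of the method is handled by maximizing a cubic polynomial. The geometry and the nonsmooth term enter only through the two one-step estimates of Lemma 4.2 and the envelope comparison (2.4).
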